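# The Price of an Unknown Dependence Structure in Relational Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning bounds for relational data usually take the dependence structure as given, although a structure learner has to choose it from the sample. We determine the cost of this choice in the following model. The $N$ training objects are identically distributed, and each is a function of at most $r$ independent entities. The assignment of entities to objects is an unknown member of a known finite family $\mathcal G$. Classifiers label one object at a time and form a class of VC dimension $v$.

For failure probability $\delta\le\min\{1/20,1/|\mathcal G|\}$, we characterize all excess-risk guarantees that one learner can give simultaneously for the members of $\mathcal G$, up to a factor depending only on $r$. The criterion consists of the usual VC term and one combinatorial quantity for each pair of structures. For any $\delta\le1/20$ it is correct up to a further factor $1+\ln|\mathcal G|$.

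As an application, let the independent subsets be the components of an unknown graph from a class of VC dimension $u$, where $1\le u\le\sqrt N$ and every graph has at least $\kappa N$ components. At fixed confidence and for large $N$, the worst-case minimax excess risk is of order $\min\{1,\sqrt{(v+u\ln N)/N}\}$ for fixed $\kappa\in(1/2,1)$. It is of constant order for $\kappa\le1/2$. The strength of dependence inside a subset is unrestricted.

**Keywords:** *Structure Learning, Independent Subsets, Minimax Bound, VC Dimension, Relational Classification*

## 1. Introduction

Objects in a relational dataset depend on each other because they share entities. Two actors may share a director, and two web pages may share an author. Often it is not known which of the recorded relations carry dependence. A structure learner then searches a family of relational templates, each of which proposes its own division of the data into independent subsets.

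Wang, He, Fang and Zhang [1] asked when such models are learnable and when their learning bounds are tight. Following Dhurandhar and Dobra [2], they describe dependence by the number $k$ of independent subsets and by a dependence strength $d$. Their framework keeps templates with $k\ge e_kN$ and restricts $d\le e_d$. Their bound contains a term of at least $4(1-e_k)e_d$, which does not vanish as $N$ grows. It also leaves a basic difficulty open: a wrong template may declare many subsets independent when they are not. How large must $k$ be, and what can be learned without knowing which template is right?

Much is known when the structure is given. Janson's inequality [3] underlies the chromatic bounds of [4, 5], and Wang, Guo and Ramon [6] improve on it by weighting the examples with a fractional matching. Another line of work assumes that all dependence is weak, for example through Dobrushin's condition [7, 8]. Uncertain structures have received attention in econometrics. There are tests for the level of clustering [9, 10] and asymptotic methods with learned clusters [11], and consistent inference on a mean is impossible with no structural information [12]. To our knowledge, matching upper and lower bounds were not known for a general family of candidate structures, even for two partitions.

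We obtain such bounds for a fixed finite family $\mathcal G$ of structures of bounded arity, identically distributed objects, and classifiers that act on single objects. We assume $\delta\le1/20$ throughout.

1. Theorem 1 describes which errors $\varepsilon_G$, one for each $G\in\mathcal G$, a single learner can guarantee. Beyond the rate $\sqrt{v/k(G)}$, the only cost is the *ambiguity* of pairs of structures, which does not depend on $v$. The description is tight up to constants when $\delta\le1/|\mathcal G|$.
2. In the same range of $\delta$, ambiguity gives the optimal length of a confidence interval for the risk of a fixed classifier, at every $G$ simultaneously (Theorem 2).
3. For the constraint $k\ge\kappa N$ with unrestricted dependence strength, the threshold for worst-case learnability is $\kappa=1/2$. Above it, we find the worst-case rate for template classes of VC dimension at most $\sqrt N$ (Theorem 3).

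Reweighting the examples is not enough. Section 6 gives two partitions for which, at fixed $v$ and $\delta$, our learner estimates all risks to within $O(N^{-1/2})$. Every average with fixed weights has worst-case standard deviation at least of order $N^{-1/4}$.

Several ingredients are borrowed. Comparing two estimates where they disagree most is the Scheffé method [13], and preferring the most optimistic surviving candidate is in the spirit of Lepski [14]. Our test combines an empirical Bernstein inequality, related to those of [15], with a check on cluster sums similar in purpose to [9, 10]. Ambiguity plays the role of the between-class modulus of Cai and Low [16]. The lower bounds use the methods of Le Cam and Assouad [17], rare compensating events as in Bahadur and Savage [18], and contaminated batches as in [19].

## 2. Preliminaries

### 2.1. Set up

The sample consists of objects $Z_i=(X_i,Y_i)\in\mathcal X\times\{0,1\}$, $i\in[N]$, with a common unknown law $P$. The attributes $X_i$ may include features of the entities related to object $i$.

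Let $\Theta$ be a class of classifiers $h:\mathcal X\to\{0,1\}$ of VC dimension $v$, with $1\le v<\infty$. To avoid questions of measurability, we take $\Theta$ countable and break all ties by fixed orders. Write
$$\ell_h(x,y)=1\{h(x)\ne y\},\qquad R(h)=E_P\,\ell_h,\qquad \|F\|=\sup_{h\in\Theta}|F(h)|.$$
The *excess risk* of $\hat h$ is $R(\hat h)-\inf_\Theta R$. For a random variable, $\|\cdot\|_q$ denotes the $L^q$ norm.

### 2.2. Dependence Measures

We describe dependence by shared entities, as in [6].

**Definition 1.** A *structure* $G$ of arity $r$ consists of a finite set $V_G$ of entities and, for each object $i$, a nonempty set $G(i)\subseteq V_G$ of size at most $r$. The sample *follows* $G$ if all $Z_i$ have the same law and
$$Z_i=\varphi_i\big((U_a)_{a\in G(i)}\big)$$
for some independent random elements $(U_a)_{a\in V_G}$ and some measurable maps $\varphi_i$.

Private noise for an object can be stored in any one of its entities. A set of objects is *$G$-independent* if their sets $G(i)$ are pairwise disjoint. Let $k(G)$ be the largest size of such a set, and fix one such set $M_G$ of this size.

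For $r=1$, a structure is a partition into $k(G)$ independent subsets, with arbitrary dependence inside each. Larger $r$ covers dyadic data and multiway clustering.

Our second measure concerns two structures $G,G'$. Their entity sets are always treated as disjoint, by taking two copies if $G=G'$.

**Definition 2.** A *cover* of $(G,G')$ is a pair $A\subseteq V_G\cup V_{G'}$, $B\subseteq V_G\times V_{G'}$ such that, for every object $i$, either $G(i)\cup G'(i)$ meets $A$ or $G(i)\times G'(i)$ meets $B$. For $L>0$, the *ambiguity* of the pair is
$$\rho_L(G,G')=\max_{\text{covers }(A,B)}\ \min\Big\{1,\ \frac{L}{|A|},\ \sqrt{\frac{L}{|B|}}\Big\},\qquad L/0=\infty .$$

For two partitions, one deletes $|A|$ subsets, taken from either partition, and counts the cells of the common refinement that remain.

### 2.3. Calculation of the Dependence Measures

For an integer $b\ge1$, a set $J$ of objects is a *$b$-packing* for $(G,G')$ if:

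- every entity of $G$ or $G'$ belongs to at most $b$ objects of $J$;
- no two objects of $J$ share both an entity of $G$ and an entity of $G'$.

Thus a 1-packing is a set that is independent for both structures.

**Lemma 1.** Write $\rho_L=\rho_L(G,G')$.

(a) $\rho_L\le\rho_{tL}\le t\rho_L$ for $t\ge1$.

(b) $\rho_L(G,G)\ge\min\{1,\sqrt{L/(rk(G))}\}$.

(c) If there is a $b$-packing of size $W$, then $\rho_L\le\max\{2bL/W,\sqrt{2L/W}\}$. If $b=1$, then $\rho_L\le\sqrt{2L/W}$.

(d) If $\rho_L<1$ and $b=\lceil1/\rho_L\rceil$, every inclusion-maximal $b$-packing has at least $L/(2r^2\rho_L^2)$ objects.

By (c) and (d), building a greedy packing for each $b$ determines the ambiguity within a factor $8r^2$.

## 3. Dependence Stability of a Family of Structures

Let $\mathcal G$ be a finite family of structures of arity $r$. The family is not random. For instance, it may be obtained by applying templates to the fixed keys and links of a database. The learner knows $\mathcal G$ and sees one sample, which follows an unknown member of $\mathcal G$.

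Some structures allow more accurate learning than others, so we give each its own target. A *profile* is a list $\varepsilon=(\varepsilon_G)_{G\in\mathcal G}$ of positive numbers.

**Definition 3.** A profile is *$\delta$-achievable* if there is one learner with the following property. For every $G\in\mathcal G$ and every sample that follows $G$, its excess risk is at most $\varepsilon_G$ with probability at least $1-\delta$.

**Definition 4.** A profile is *$L$-stable* if, for all $G,G'\in\mathcal G$, including $G=G'$,
$$\varepsilon_G\ge\min\Big\{1,\sqrt{\frac{v}{k(G)}}\Big\},\qquad \max\{\varepsilon_G,\varepsilon_{G'}\}\ge\rho_L(G,G').$$

The first condition concerns parameter learning, and the second concerns structure learning. Neither involves a dependence strength.

## 4. Generalization Bounds

From now on,
$$0<\delta\le1/20,\qquad L_0=\ln(1/\delta),\qquad L=\ln(|\mathcal G|/\delta),$$
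so $L\ge L_0>2$. The symbol $C_r\ge1$ denotes a constant that depends only on $r$ and may change between occurrences.

### 4.1. Concentration Inequality

We use three published results.

**(F1)** [20] There is an absolute constant $K_0$ such that the empirical risk $\hat R$ of $n$ independent draws from $P$ satisfies $\|\hat R-R\|\le K_0\sqrt{(v+L)/n}$ with probability at least $1-e^{-L}/2$.

In the next two, $g$ is a bounded measurable function of finitely many independent variables $U=(U_c)$.

**(F2)** (Talagrand; see [21, Chapter 4].) Suppose that for each $\omega$ there are weights $w_c\ge0$ with $\sum_c w_c^2\le\sigma^2$ and
$$g(\omega)-g(\omega')\le\sum_cw_c1\{\omega_c\ne\omega'_c\}\quad\text{for all }\omega'.$$
Then $\Pr(|g-\operatorname{med}g|\ge t)\le4e^{-t^2/(4\sigma^2)}$.

**(F3)** [22, Theorem 2] Let $g^{(c)}$ be the value of $g$ after $U_c$ is independently resampled, and let $\Sigma^2=\sum_cE[(g-g^{(c)})^2\mid U]$. Then $\|g-Eg\|_q\le4\sqrt q\,\|\Sigma\|_q$ for $q\ge2$.

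Let $J$ be a $b$-packing for $(G,G')$ of size $W\ge1$, and let $x_i\in[0,1]$ for $i\in J$. For an entity $a$ of either structure, let $J_a$ be the set of objects of $J$ that contain $a$. For $\mu\in[0,1]$ and $H\in\{G,G'\}$, put
$$T(\mu)=\sum_{i\in J}(x_i-\mu),\qquad S_a(\mu)=\sum_{i\in J_a}(x_i-\mu),\qquad Q_H(\mu)^2=\sum_{a\in V_H}S_a(\mu)^2 .$$
Call $\mu$ *plausible for $G$ against $G'$* if
$$|T(\mu)|\le K\big(\sqrt L\,Q_G(\mu)+rbL\big)\quad\text{and}\quad Q_{G'}(\mu)\le K\big(\sqrt{rW}+rb\sqrt L\big).\tag{1}$$

The first inequality bounds the deviation by the fluctuations observed on the entities of $G$. The second says that the entities of the rival show little dependence. When both structures pass, each controls the variance term of the other.

**Lemma 2.** For a sufficiently large absolute constant $K\ge1$, the following hold.

(a) Suppose that each $x_i$ is a function of $(U_a)_{a\in G(i)}$, where the $U_a$ are independent, and that all $x_i$ have mean $\mu$. Then $\mu$ is plausible for $G$ against $G'$ with probability at least $1-e^{-L}/2$.

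(b) For any numbers $x_i\in[0,1]$, if $\mu$ is plausible for $G$ against $G'$ and $\mu'$ is plausible for $G'$ against $G$, then
$$|\mu-\mu'|\le4K^2\sqrt{rL/W}+12K^2rbL/W.$$

### 4.2. Dependence Stability Learning Bounds

Our main result says that stability and achievability are essentially the same.

**Theorem 1.** Let $\mathcal G$ be any finite family of structures of arity $r$, and let $\delta\le1/20$.

(a) If $\varepsilon$ is $L$-stable, then $C_r\varepsilon$ is $\delta$-achievable by a learner with output in $\Theta$.

(b) If $\varepsilon$ is $\delta$-achievable, even by a randomized learner with arbitrary output, then $C_r\varepsilon$ is $L_0$-stable.

Consequently, for $\delta\le\min\{1/20,1/|\mathcal G|\}$, the $\delta$-achievable and the $L_0$-stable profiles coincide up to a factor $C_r$. In that range the minimax excess risk is, up to such a factor,
$$\min\Big\{1,\sqrt{\frac{v}{\min_Gk(G)}}\Big\}+\max_{G,G'\in\mathcal G}\rho_{L_0}(G,G').$$

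For any $\delta\le1/20$, Lemma 1(a) shows that the two directions differ by at most a further factor $L/L_0\le1+\ln|\mathcal G|$.

The same measure determines how well a given classifier can be evaluated.

**Theorem 2.** Under the assumptions of Theorem 1, fix a classifier $h$.

(a) There is an interval $I$, computed from the sample, with the following property. For every $G\in\mathcal G$ and every sample that follows $G$, with probability at least $1-\delta$,
$$R(h)\in I\qquad\text{and}\qquad |I|\le C_r\max_{G'\in\mathcal G}\rho_L(G,G').$$

(b) Let $I$ be any interval that contains $R(h)$ with probability at least $1-\delta$ whenever the sample follows a member of $\mathcal G$. For every $G\in\mathcal G$, there is a sample following $G$ for which $|I|\ge\frac1{16}\max_{G'}\rho_{L_0}(G,G')$ with probability greater than $\delta$.

Two more lemmas lead to these theorems. The first splits the data into two parts that are independent under both structures. This split is what keeps $v$ out of the structure term. Put
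$$\lambda=16^{-r},\qquad \rho_*=\lambda^3/(64r^3).$$

**Lemma 3.** Suppose $\rho=\rho_L(G,G')\le\rho_*$, and let $b=\lceil1/\rho\rceil$. There are sets $M_{G,G'}\subseteq M_G$ and $M_{G',G}\subseteq M_{G'}$, and a $b$-packing $J$, such that
$$|M_{G,G'}|\ge\frac{\lambda k(G)}2,\qquad|M_{G',G}|\ge\frac{\lambda k(G')}2,\qquad|J|\ge\frac{\lambda L}{4r^2\rho^2},$$
and no object of $J$ shares an entity of either structure with an object of $M_{G,G'}\cup M_{G',G}$.

The second turns a cover into two samples that are hard to tell apart.

**Lemma 4.** Fix $x_0\in\mathcal X$, and let $\gamma=\rho_{L_0}(G,G')/32$. There are sample laws $\mathbb P_+$ following $G$ and $\mathbb P_-$ following $G'$, with $X_i=x_0$ and $EY_i=\frac12\pm\gamma$, such that
$$\mathbb P_+(\mathcal E)+\mathbb P_-(\mathcal E^c)\ge\tfrac12\delta^{1/3}>3\delta$$
for every event $\mathcal E$. The event may also involve independent randomization.

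## 5. Stable Learning Framework

### 5.1. Feasibility Analysis

We now return to the constraint on $k$ proposed in [1]. A *template class* is a set of graphs on $[N]$. Its VC dimension is that of the corresponding family of edge sets. Each graph defines a structure of arity one, whose independent subsets are its connected components.

Consider all template classes of VC dimension at most $u$ in which every graph has at least $\kappa N$ components. For each class, take the infimum of the $\delta$-achievable constant profiles. Let $\varepsilon^*$ be the largest of these values.

**Theorem 3.** Let $\delta\le1/20$, and let $u\ge1$ be an integer.

(a) If $\kappa\le1/2$ and $N\ge4$, then $\varepsilon^*\ge1/16$. A class of two graphs suffices.

(b) If $1/2<\kappa<1$, $N\ge N_0(\kappa)$ and $u\le\sqrt N$, then, up to factors depending only on $\kappa$,
$$\varepsilon^*\asymp\min\Big\{1,\sqrt{\frac{v+u\ln N+\ln(1/\delta)}{N}}\Big\}.$$

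Thus any fixed fraction of independent subsets above one half suffices, without control of $d$. The term $u\ln N$ also shows that $L$ cannot be replaced by $L_0$ in Theorem 1(a).

### 5.2. Learning Framework Design

Let $\hat R_G$ and $\hat R_{G,G'}$ be the empirical risks on $M_G$ and $M_{G,G'}$, and put
$$\alpha_G=K_0\sqrt{\frac{2(v+L)}{\lambda k(G)}}.$$

**Algorithm 1: Learning with an unknown structure**

*Input:* the sample, $\mathcal G$, $\Theta$, $\delta$ and a profile $\varepsilon$.

1. Carry out steps 2–4 for every unordered pair of distinct $G,G'\in\mathcal G$ with $\rho_L(G,G')\le\rho_*$, whether or not either has already been discarded.
2. Take the sets of Lemma 3, chosen without looking at the sample.
3. Let $h^*\in\Theta$ maximize $|\hat R_{G,G'}(h)-\hat R_{G',G}(h)|$. Put $x_i=\ell_{h^*}(Z_i)$ for $i\in J$.
4. Discard $G$ unless both of the following hold, and apply the symmetric rule to $G'$.
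   - $\|\hat R_{G,G'}-\hat R_G\|\le2\alpha_G$.
   - Some $\mu$ within $\alpha_G$ of $\hat R_{G,G'}(h^*)$ is plausible for $G$ against $G'$.
5. Among the surviving structures, choose $\hat G$ with the smallest $\varepsilon_{\hat G}$.

*Output:* a minimizer of $\hat R_{\hat G}$ over $\Theta$, or any member of $\Theta$ if nothing survives.

The algorithm need not identify the true structure. The following bound holds for every survivor, whether it is right or wrong.

**Theorem 4.** Under the assumptions of Theorem 1, let the sample follow $G\in\mathcal G$. With probability at least $1-\delta$, the structure $G$ survives, and every surviving $G'$ satisfies
$$\sup_{h\in\Theta}|\hat R_{G'}(h)-R(h)|\le C_r\Big(\sqrt{\frac{v+L}{\min\{k(G),k(G')\}}}+\rho_L(G,G')\Big).$$

## 6. Examples

### 6.1. Nested Subsets

Suppose that $\mathcal G$ is a chain of partitions, such as households, towns and regions. If $G$ refines $G'$, then $M_{G'}$ is a 1-packing, so $\rho_L(G,G')\le\sqrt{2L/k(G')}$. Hence the profile $\sqrt{2(v+L)/k(G)}$ is $L$-stable. Up to constants, not knowing the level only adds $\ln|\mathcal G|$ to the VC dimension.

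### 6.2. Conflicting Subsets

Let $N=2t^2$. The partition $G$ divides the first half of the objects into $t$ subsets of size $t$ and leaves the second half as singletons. The partition $G'$ does the reverse. Both have $k=t^2+t$, but at most $2t$ objects are independent for both.

Any fixed weights that sum to one give total weight at least $1/2$ to one of the halves. Take the structure that groups this half, and let the losses within each subset be copies of one fair coin. By Cauchy–Schwarz, the weighted empirical risk has standard deviation at least $1/(4\sqrt t)$.

On the other hand, every cover satisfies $t|A|+|B|\ge2t^2$. So $|A|\ge t$ or $|B|\ge t^2$, and $\rho_L(G,G')\le L/t$. Theorem 4 gives uniform error $O((\sqrt v+L)/t)$. At fixed $\delta$, this is the rate of a learner that is told the true structure.

## 7. Conclusion

For a finite family of structures of bounded arity and $\delta\le\min\{1/20,1/|\mathcal G|\}$, the achievable errors are determined up to constants by the VC dimension, the numbers $k(G)$ and the pairwise ambiguities. For partitions with at least $\kappa N$ subsets, worst-case learnability begins above $\kappa=1/2$.

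The results assume a common marginal law, a nonrandom family of candidates and classifiers that act on single objects. The constants in Theorems 1(a) and 4 grow exponentially with $r$. A characterization up to constants for each individual family when $\delta\gg1/|\mathcal G|$ remains open.

## 8. Appendix

For two discrete laws $F,F'$, let $\operatorname{aff}(F,F')=\sum\sqrt{FF'}$. This quantity is multiplicative over products. The standard inequalities of Le Cam [17, Section 2.4] give, for every possibly randomized event $\mathcal E$,
$$F(\mathcal E)+F'(\mathcal E^c)\ge\sum\min\{F,F'\}\ge\tfrac12\operatorname{aff}^2,\qquad \operatorname{TV}(F,F')\le\sqrt{1-\operatorname{aff}^2}.\tag{2}$$
For two coins with means $\frac12\pm\gamma$, we have $\operatorname{aff}^2=1-4\gamma^2$.

### 8.1. A. Proof of Lemma 1

Part (a) follows from the definition.

For (b), let $D$ be the set of entities of the objects in $M_G$. Then $|D|\le rk(G)$, and by maximality every $G(i)$ meets $D$. So $A=\emptyset$, $B=\{(a,a):a\in D\}$ is a cover.

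For (c), an element of $A$ covers at most $b$ objects of the packing, and an element of $B$ covers at most one. Hence every cover has $|A|\ge W/(2b)$ or $|B|\ge W/2$. For $b=1$, also use $\min\{1,z\}\le\sqrt z$.

For (d), let $J$ be maximal. Let $A$ consist of the entities that belong to exactly $b$ objects of $J$, and let $B=\bigcup_{i\in J}G(i)\times G'(i)$. The objects of $J$ are covered by $B$. Every other object is covered because it cannot be added to $J$. Moreover,
$$|A|\le2r|J|/b,\qquad |B|\le r^2|J|.$$
Since $\rho_L<1$, either $|A|\ge L/\rho_L$ or $|B|\ge L/\rho_L^2$. Each alternative gives $|J|\ge L/(2r^2\rho_L^2)$. ∎

### 8.2. B. Proof of Lemma 2

**Part (a).** We suppress the argument $\mu$ and put $\sigma=rb$. For $a\in V_H$ and $c\in V_G$, let $n_{ac}=|J_a\cap J_c|$. All row and column sums of the nonnegative matrix $(n_{ac})$ are at most $\sigma$. Its Euclidean operator norm is therefore at most $\sigma$.

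Suppose that bounded functions $f_a\ge0$, $a\in V_H$, satisfy
$$|f_a(\omega)-f_a(\omega')|\le\sum_cn_{ac}1\{\omega_c\ne\omega'_c\},\tag{3}$$
and let $g=(\sum_af_a^2)^{1/2}$. If $g(\omega)>0$, put $\theta_a=f_a(\omega)/g(\omega)$. Since $\theta$ is a unit vector,
$$g(\omega)-g(\omega')\le\sum_a\theta_a\big(f_a(\omega)-f_a(\omega')\big)\le\sum_c\Big(\sum_a\theta_an_{ac}\Big)1\{\omega_c\ne\omega'_c\}.$$
These weights have Euclidean norm at most $\sigma$. If $g(\omega)=0$, zero weights suffice. So (F2) applies.

Integrating the tail bound and using $|\|g\|_2-\operatorname{med}g|\le\|g-\operatorname{med}g\|_2$, we obtain an absolute constant $K_1$ with
$$\big\|g-\|g\|_2\big\|_L\le K_1\sigma\sqrt L.\tag{4}$$

Condition (3) holds for $f_a=|S_a|$, so (4) applies to $Q_G$ and $Q_{G'}$. For $a\in V_G$, let $S_a^{(a)}$ be $S_a$ with $U_a$ resampled. By the triangle inequality in $L^2$, condition (3) also holds for $f_a=E[(S_a^{(a)})^2\mid U]^{1/2}$. Hence (4) applies to
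$$\tilde Q=\Big(\sum_{a\in V_G}E\big[(S_a^{(a)})^2\mid U\big]\Big)^{1/2}.$$
Resampling preserves the law, so $\|\tilde Q\|_2=\|Q_G\|_2$. Call this number $s$.

Resampling $U_a$ changes only the objects of $J_a$, so $T-T^{(a)}=S_a-S_a^{(a)}$. The quantity $\Sigma$ of (F3) for the function $T$ is thus at most $Q_G+\tilde Q$. Since $ET=0$, (F3) and (4) give
$$\|T\|_L\le8\sqrt L\,\big(s+K_1\sigma\sqrt L\big).$$

For $a\in V_{G'}$, the objects of $J_a$ share no entity of $G$, by the definition of a packing. They are therefore independent, and
$$\|Q_{G'}\|_2^2\le\sum_{a\in V_{G'}}|J_a|/4\le rW.$$

Markov's inequality gives $\Pr(|\xi|>3e\|\xi\|_L)\le e^{-L}/9$ for any bounded $\xi$. So, with probability at least $1-e^{-L}/3$, all of the following hold:
$$|T|\le24e\sqrt L\,\big(s+K_1\sigma\sqrt L\big),\qquad s\le Q_G+3eK_1\sigma\sqrt L,\qquad Q_{G'}\le\sqrt{rW}+3eK_1\sigma\sqrt L .$$
They imply (1) for an absolute constant $K$.

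**Part (b).** Let $\Delta=|\mu-\mu'|\le1$. Since $\sum_{a\in V_G}|J_a|^2\le rbW$, the plausibility of $\mu'$ gives
$$Q_G(\mu)\le Q_G(\mu')+\Delta\sqrt{rbW}\le K\big(\sqrt{rW}+rb\sqrt L\big)+\Delta\sqrt{rbW}.$$
The same bound holds for $Q_{G'}(\mu')$. Therefore
$$W\Delta\le|T(\mu)|+|T(\mu')|\le2K^2\sqrt{rLW}+4K^2rbL+2K\Delta\sqrt{rbLW}.$$
The last term is at most $W\Delta^2/2+2K^2rbL\le W\Delta/2+2K^2rbL$. Rearranging proves the claim. ∎

### 8.3. C. Proof of Lemma 3

Lemma 1(d) gives a $b$-packing $J_0$ of size $W_0\ge L/(2r^2\rho^2)$. Color the entities of both structures red or blue, independently and uniformly. Call an object red if all its entities are red, and blue if all are blue.

Let $\xi$ and $\xi'$ be the red fractions of $M_G$ and $M_{G'}$. Two objects involve at most $4r$ entities, so $E\xi\xi'\ge\lambda$. Since $\xi\xi'\le1$, the event $\xi\xi'\ge\lambda/2$ has probability at least $\lambda/2$. On this event both fractions are at least $\lambda/2$.

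The number of blue objects in $J_0$ has mean at least $\lambda W_0$. Each object shares an entity with at most $2rb$ objects of $J_0$, so the variance is at most $2rbW_0$. By Chebyshev's inequality, and since $b\le2/\rho$ and $L\ge2$, this number is below $\lambda W_0/2$ with probability at most
$$\frac{8rb}{\lambda^2W_0}\le\frac{16r^3\rho}{\lambda^2}\le\frac\lambda4 .$$

Some coloring therefore meets all three size requirements. Take the red parts of $M_G$ and $M_{G'}$ and the blue part of $J_0$. ∎

### 8.4. D. Proof of Theorem 4

Fix $G'$ that is compared with $G$. The classifier $h^*$ depends only on the $G$-entities of the objects in $M_{G,G'}\cup M_{G',G}$. The objects of $J$ use none of these entities. Conditionally on their values, Lemma 2(a) applies with $\mu=R(h^*)$.

We use (F1) at most $|\mathcal G|$ times and Lemma 2(a) at most $|\mathcal G|$ times. With probability at least $1-|\mathcal G|e^{-L}=1-\delta$, we have $\|\hat R_G-R\|\le\alpha_G$ and, for every $G'$ compared with $G$,
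$$\|\hat R_{G,G'}-R\|\le\alpha_G,\qquad R(h^*)\text{ is plausible for }G\text{ against }G'.$$
On this event $G$ survives and satisfies the claimed bound.

Let $G'\ne G$ survive, and put $\rho=\rho_L(G,G')$. If $\rho>\rho_*$, then $\|\hat R_{G'}-R\|\le1\le\rho/\rho_*$, as required.

Otherwise, some $\mu'$ within $\alpha_{G'}$ of $\hat R_{G',G}(h^*)$ is plausible for $G'$ against $G$. Since $|J|\ge\lambda L/(4r^2\rho^2)$ and $b\le2/\rho$, Lemma 2(b) gives $|R(h^*)-\mu'|\le C_r\rho$. By the choice of $h^*$,
$$\|\hat R_{G,G'}-\hat R_{G',G}\|\le\alpha_G+\alpha_{G'}+C_r\rho .$$
The first condition of step 4, applied to $G'$, now yields
$$\|\hat R_{G'}-R\|\le2\alpha_G+3\alpha_{G'}+C_r\rho.\qquad∎$$

### 8.5. E. Proof of Lemma 4

Let $(A,B)$ be a cover attaining $\rho_{L_0}(G,G')$. Then
$$8\gamma|A|\le L_0/4,\qquad 8\gamma^2|B|\le L_0/128 .$$
Assign each object to one element of $A$ or $B$ that covers it. Put $p_\pm=\frac12\pm\gamma$ and $\eta=2\gamma/p_+\le4\gamma$. The groups assigned to different elements receive their labels independently, as follows.

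| Group assigned to | Under $\mathbb P_+$ | Under $\mathbb P_-$ |
|---|---|---|
| $(a,a')\in B$ | copies of one $p_+$-coin | copies of one $p_-$-coin |
| $a\in A\cap V_G$ | all 1 with probability $\eta$; otherwise independent $p_-$-coins | independent $p_-$-coins |
| $a'\in A\cap V_{G'}$ | independent $p_+$-coins | all 0 with probability $\eta$; otherwise independent $p_+$-coins |

The means are correct, because $\eta+(1-\eta)p_-=p_+$ and $(1-\eta)p_+=p_-$. Under $\mathbb P_+$, every shared random choice can be stored in an entity of $G$ common to its group. So $\mathbb P_+$ follows $G$. Likewise $\mathbb P_-$ follows $G'$.

If no switch of probability $\eta$ occurs, the groups assigned to $A$ have the same law $\Lambda$ in both columns. Hence
$$\mathbb P_\pm\ge(1-\eta)^{|A|}\,\Lambda\otimes F_\pm,$$
where $F_\pm$ is the image of $|B|$ independent $p_\pm$-coins under one fixed map. By (2), and since $1-z\ge e^{-2z}$ on $[0,1/2]$,
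$$\mathbb P_+(\mathcal E)+\mathbb P_-(\mathcal E^c)\ge\tfrac12(1-4\gamma)^{|A|}(1-4\gamma^2)^{|B|}\ge\tfrac12e^{-L_0/3}.$$
Finally, $\frac12\delta^{1/3}>3\delta$ for $\delta\le1/20$. ∎

### 8.6. F. Proof of Theorem 1

**Part (a).** Run Algorithm 1 on a sample that follows $G$. We may assume $\varepsilon_G<1$. On the event of Theorem 4, $G$ survives, so $\varepsilon_{\hat G}\le\varepsilon_G$. Stability and Lemma 1(b) give, for $H\in\{G,\hat G\}$,
$$\sqrt{v/k(H)}\le\varepsilon_G,\qquad\sqrt{L/(rk(H))}\le\varepsilon_G,\qquad\rho_L(G,\hat G)\le\varepsilon_G .$$
Thus $\|\hat R_{\hat G}-R\|\le C_r\varepsilon_G$. The excess risk of the output is at most twice this quantity.

**Part (b).** Choose a point $x_0$ at which $\Theta$ takes both values. Apply Lemma 4 with $\mathcal E=\{\hat h(x_0)=0\}$. The excess risk is $2\gamma$ on $\mathcal E$ under $\mathbb P_+$, and on $\mathcal E^c$ under $\mathbb P_-$. One of these events has probability greater than $\delta$. Therefore
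$$\max\{\varepsilon_G,\varepsilon_{G'}\}\ge2\gamma=\rho_{L_0}(G,G')/16 .$$

For the VC term, recall from Section 8.1 that some $n\le rk(G)$ entities meet every $G(i)$. Store an independent draw from $P$ at each of them, and let each object copy the draw at one of its own entities. This sample follows $G$ and is a fixed function of $n$ independent draws.

Now let $\gamma=\frac14\min\{1,\sqrt{v/n}\}$. For $\tau\in\{\pm1\}^v$, let $P_\tau$ be uniform on $v$ shattered points, with label mean $\frac12+\tau_j\gamma$ at the $j$-th point. If $\tau$ and $\tau'$ differ in one coordinate, then
$$\operatorname{aff}(P_\tau^n,P_{\tau'}^n)^2\ge(1-4\gamma^2/v)^{2n}\ge\tfrac12 .$$
By (2), for uniform $\tau$ the learner misses the optimal label at each point with probability at least $1/8$. So for some $\tau$ the expected fraction of missed points is at least $1/8$. This fraction is then at least $1/16$ with probability at least $1/16>\delta$. The excess risk is $2\gamma$ times the fraction, so
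$$\varepsilon_G\ge\frac\gamma8\ge\frac1{32\sqrt r}\min\Big\{1,\sqrt{\frac v{k(G)}}\Big\}.$$

If $\delta\le1/|\mathcal G|$, then $L\le2L_0$. The remaining assertions follow from Lemma 1(a), using constant profiles for the minimax risk. ∎

### 8.7. G. Proof of Theorem 2

**Part (a).** Put $x_i=\ell_h(Z_i)$. For every unordered pair $\{G,G'\}$ with $\rho_L(G,G')<1$, allowing $G=G'$, fix a packing as in Lemma 1(d). Let $I_G$ be the set of $\mu\in[0,1]$ that are plausible for $G$ against every such $G'$. Let $I$ be the closed convex hull of $\bigcup_GI_G$.

If the sample follows $G$, Lemma 2(a) gives $R(h)\in I_G$ with probability at least $1-\delta$. On this event every $\mu'\in I_{G'}$ is within $C_r\rho_L(G,G')$ of $R(h)$. This is trivial when the ambiguity is 1, and follows from Lemma 2(b) otherwise.

**Part (b).** Apply Lemma 4 with the maximizing $G'$. The two values $R_\pm$ of $R(h)$ differ by $2\gamma$. Let
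$$\mathcal E^c=\{R_+\in I,\ |I|<2\gamma\}.$$
On this event $R_-\notin I$, so $\mathbb P_-(\mathcal E^c)\le\delta$. Also $\mathbb P_+(\mathcal E)\le\delta+\mathbb P_+(|I|\ge2\gamma)$. Lemma 4 now gives $\mathbb P_+(|I|\ge2\gamma)>\delta$. ∎

### 8.8. H. Proof of Theorem 3

**Part (a).** One graph connects the first $\lfloor N/2\rfloor$ objects and isolates the rest. The other connects the remaining objects and isolates the first ones. Both have at least $N/2$ components, and a class of two graphs has VC dimension at most one.

The two large components form a cover with $|A|=2$ and $B=\emptyset$, so $\rho_{L_0}=1$. The two-point argument of Section 8.6 gives $\varepsilon^*\ge1/16$.

**Part (b), upper bound.** The Sauer–Shelah lemma gives $|\mathcal G|\le(\binom N2+1)^u\le N^{2u}$. For all $G,G'$, the set $M_G\cap M_{G'}$ is a 1-packing of size at least $(2\kappa-1)N$. By Lemma 1(c),
$$\rho_L(G,G')\le\sqrt{\frac{2L}{(2\kappa-1)N}},\qquad L\le2u\ln N+L_0 .$$
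Theorem 1(a) gives the claimed bound.

**Part (b), lower bound.** The terms $v$ and $L_0$ follow from Theorem 1(b) and Lemma 1(b), applied to the edgeless graph alone. It remains to obtain $u\ln N$.

*The template class.* Put
$$\beta=\frac{1-\kappa}4,\qquad q=\lfloor\tfrac12\log_2N\rfloor,\qquad m=uq,\qquad n=\Big\lfloor\frac{N-2^q}{m}\Big\rfloor .$$
Form $m$ groups of $n$ objects, indexed by $[u]\times[q]$. Call the remaining objects hubs. There are at least $2^q$ hubs, and fewer than $2^q+m=o(N)$, uniformly in $u\le\sqrt N$. Name $2^q$ of them by the subsets of $[q]$.

For $D\subseteq[u]\times[q]$, let $D_j=\{s:(j,s)\in D\}$. The graph $\Gamma_D$ contains a fixed path through all hubs. In addition, for each $j$, it joins the hub named $D_j$ to every object in the groups $(j,s)$ with $s\in D_j$.

The hubs and the groups in $D$ form one component, and all other objects are isolated. Take the class of all $\Gamma_D$ with $|D|\le2\beta m$. For large $N$, each has at least $(1-2\beta)mn\ge\kappa N$ components.

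An edge whose presence varies over the class joins a named hub to an object in some row $j$. It is present exactly when $D_j$ equals the name of that hub. Two such edges in the same row therefore either always occur together or never occur together. A shattered set contains at most one edge per row, so the VC dimension is at most $u$.

*The sample laws.* Put all attributes at the point $x_0$ of Section 8.6. Let $\gamma=\beta/(2\sqrt n)$ and $p_\pm=\frac12\pm\gamma$. Let $\Phi_\pm$ be the law of $n$ independent $p_\pm$-coins. By (2), their total variation distance $\tau$ is at most $2\gamma\sqrt n=\beta$.

Put $\pi=\tau/(1+\tau)\le\beta$, and define the probability laws $\Psi_\pm=\max\{\Phi_\mp-\Phi_\pm,0\}/\tau$. Then
$$(1-\pi)\Phi_++\pi\Psi_+=(1-\pi)\Phi_-+\pi\Psi_-=:\Lambda,$$
since both sides equal $\max\{\Phi_+,\Phi_-\}/(1+\tau)$.

For each $D$ and each sign, give the isolated objects independent $p_\pm$-coins. Independently, label the large component as follows.

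- With probability $1/4$, the hubs receive 0 and the groups in $D$ receive independent draws from $\Psi_\pm$. Let $a_i$ be the mean of label $i$ in this case.
- With probability $3/4$, the labels are independent with means $(4p_\pm-a_i)/3$. These lie in $[0,1]$ because $\gamma\le1/16$.

Every label has mean $p_\pm$, so the sample follows the structure of $\Gamma_D$.

*Comparison.* Put each group into $D$ independently with probability $\pi$. For either sign, the resulting mixture dominates one quarter of the same law, namely $\Lambda^m$ on the groups and 0 on the hubs.

Under this common law, the learner outputs one of the two labels at $x_0$ with probability at least $1/2$. Choose the sign for which that label is wrong. The probability of a wrong label, averaged over $D$, is at least $1/8$. By Chebyshev's inequality,
$$\Pr(|D|>2\beta m)\le\frac1{\beta m}\le\frac1{16}$$
for large $N$. Hence some graph in the class gives a wrong label with probability at least $1/16>\delta$. A wrong label has excess risk
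$$2\gamma=\frac\beta{\sqrt n}\ge\beta\sqrt{\frac{uq}N},$$
which completes the proof. ∎
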